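# II₁ factors determined by a truncated tracial moment problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flat truncated tracial sequence determines a finite-dimensional algebra. We ask which infinite-dimensional algebras can be determined by finitely many tracial moments. Let $M$ be a separable II₁ factor that has a regular diffuse abelian subalgebra, or has property Γ, or is a tensor product of two finitely generated II₁ factors. We prove that $M$ has a finite tuple of self-adjoint generators whose moments of degree at most four admit only one positive tracial extension. In the first two cases the number of generators is bounded by an absolute constant. The result covers the crossed product of every free ergodic probability-measure-preserving action of a countably infinite group. It follows that a separable tracial von Neumann algebra with a Cartan subalgebra is determined by finitely many moments if and only if its center is finite-dimensional.

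## 1. Introduction

A probability measure on $\mathbb R^n$ that is determined by finitely many of its moments has finite support [BT06].

This article shows how far that statement fails for traces. Several large classes of II₁ factors consist entirely of unique solutions of truncated tracial moment problems.

### 1.1. Motivation

Burgdorf, Cafuta, Klep and Povh [BCKP13] extract trace-optimizers from a truncated tracial sequence in two steps. If the sequence is flat, it has a canonical extension [BK12], and the Gelfand–Naimark–Segal (GNS) construction produces a finite-dimensional algebra. The Artin–Wedderburn blocks of this algebra are the optimizers. This raises the question of which algebras can appear when a truncated sequence has a unique positive extension but is not flat.

**Example 1.1.** Let $\theta$ be irrational, and consider unitaries satisfying $uv=e^{2\pi i\theta}vu$. These relations, including unitarity, are quadratic in the real and imaginary parts of $u$ and $v$. A relation $r=0$ is equivalent to $\tau(r^*r)=0$, so moments of degree at most four express all of them. They imply $\tau(u^kv^l)=0$ for $(k,l)\neq(0,0)$. Thus finitely many moments determine the hyperfinite II₁ factor.

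Chen and Zhao [CZ26] use a variant of this example to construct an infinite-dimensional self-test. Finitely presented groups with few characters, such as the simple Higman–Thompson groups [DM14], give further examples. Finitely many moments can also exclude all finite-dimensional solutions [MR20], or even all limits of matrices [JNVWY20], although this does not identify the solution. For the full tracial moment problem see [KSV22].

The examples of uniqueness above start from a special finite presentation. Here the factor is given first, and no presentation or computability is assumed. The classes we treat are known to be singly generated when they are Cartan, Γ or tensor product factors [Pop85, GP98]. Our task is to choose generators for which finitely many moments imply all the others.

The closest analog is the theory of finitely forcible graph limits of Lovász and Szegedy [LS11]. Cooper, Král' and Martins [CKM18] embed every graphon in a finitely forcible one. Our result determines the given factor itself.

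### 1.2. Laws and determinacy

A *tracial von Neumann algebra* carries a faithful normal tracial state, always written $\tau$. We put $\|a\|_2=\tau(a^*a)^{1/2}$. *Separable* means having separable predual. A subalgebra $A\subseteq M$ is *regular* if the unitaries $u$ with $uAu^*=A$ generate $M$. A regular maximal abelian subalgebra is a *Cartan subalgebra*. A II₁ factor has *property Γ* if every finite subset commutes, up to an arbitrarily small error in $\|\cdot\|_2$, with a unitary of trace zero.

The *law* of a tuple $x$ is the functional $f\mapsto\tau(f(x))$ on $*$-polynomials. Two tuples have the same law exactly when a trace-preserving isomorphism $W^*(x)\to W^*(x')$ sends $x$ to $x'$.

A *tracial functional* on the free algebra $\mathbb C\langle X_1,\dots,X_n\rangle$ in self-adjoint letters is a linear map $L$ with
$$L(1)=1,\qquad L(f^*f)\ge0,\qquad L(fg)=L(gf).$$
No boundedness is assumed.

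**Definition 1.2.** A finite self-adjoint tuple is *determined in degree $d$* if its law is the only tracial functional with the same values on words of length at most $d$. A tracial von Neumann algebra is *finitely determined* if it is generated by such a tuple, for some $d$.

### 1.3. Contribution and reader's guide

**Theorem 1.3.** *Let $M$ be a separable II₁ factor satisfying one of the following conditions:*

(a) *$M$ has a regular diffuse abelian von Neumann subalgebra;*

(b) *$M$ has property Γ;*

(c) *$M=M_1\bar\otimes M_2$ for finitely generated II₁ factors $M_1,M_2$.*

*Then $M$ is generated by a finite self-adjoint tuple determined in degree four. In cases* (a) *and* (b), *the length of the tuple is bounded by an absolute constant.*

The generators are constructed in the proof, and their moments need not be computable. The theorem does not cover the free group factors, which satisfy none of (a)–(c) [Voi96, Ge98].

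The proof has three parts.

First, Section 2 describes finitely many relations that produce a *clock*, an infinite sequence of linked projections with geometrically decreasing traces.

Second, Section 3 uses the clock to impose infinitely many moments. The $j$th polynomial in a list is evaluated only on a very small projection. For operators commuting with a suitable diffuse abelian algebra, this sample gives the exact $2$-norm. One extremal trace condition then enforces all the tests.

Third, Section 4 finds generators to which these tests apply. Section 5 gives consequences, including the characterization for algebras with a Cartan subalgebra.

Simulating an infinite list of conditions with finitely many is the idea behind Higman's embedding theorem [Hig61]. Storing the list in the digits of a real number appears in [CKM18]. The sparsity of factors with property Γ or a Cartan subalgebra underlies [Voi96], and packing sparse matrices into small corners is a standard tool for the generator problem [She09]. Section 4.2 also uses an elementary case of the principle that one matrix product can perform many independent multiplications [Str87].

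## 2. Systems, clocks and tame operators

In this section we reduce determinacy to a more flexible notion and introduce the objects used to establish it.

### 2.1. Forced tuples

A *system* is a finite list of conditions
$$f=0,\qquad f\succeq0,\qquad \tau(f)=\text{constant},$$
where each $f$ is a complex $*$-polynomial in finitely many variables. The variables need not be self-adjoint. A *solution* is a tuple of bounded operators, in any tracial von Neumann algebra, satisfying the conditions.

A system is *bounded* if it includes a norm bound for every variable. Its *size* is then the maximum of the number of variables, the number of conditions, their degrees, and these bounds.

**Definition 2.1.** A tuple $x$ is *forced* if the solutions of some system are exactly the tuples with the law of $x$.

**Lemma 2.2.** *If $x$ is forced, then $W^*(x)$ is generated by a self-adjoint tuple determined in degree four. This tuple is forced by the values $\tau(X_i)$ together with equations of degree at most two, including one of the form $\sum_iX_i^2=\Lambda$. Its length is bounded in terms of the number of variables, the number of conditions and the degrees in the original system.*

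*Proof.* Pass to real and imaginary parts. Replace each inequality $f\succeq0$ by a new self-adjoint variable $S$ and the conditions
$$S^2=f,\qquad \tau(S)=\tau(f(x)^{1/2}).$$
In any solution the old variables have the correct law. Hence $\tau(S)=\tau(|S|)$, so $S=f^{1/2}$.

For every word $w$ up to the largest degree occurring, introduce a variable $Z_w$, split into real and imaginary parts. Impose $Z_1=1$ and $Z_{wX}=Z_wX$. The old equations and trace conditions become linear. Finally, apply the first step to $\Lambda-\sum_iX_i^2\succeq0$, where $\Lambda$ is large and the sum includes all variables so far. We may now replace the trace conditions by the values of all $\tau(X_i)$.

Let $L$ be a tracial functional with the same moments up to degree four as the resulting tuple. Its null space $\{f:L(f^*f)=0\}$ is a left ideal by Cauchy–Schwarz and is $*$-closed by traciality. It is therefore an ideal, and it contains all our equations. In particular,
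$$L(f^*X_i^2f)\le\Lambda L(f^*f).$$
The GNS operators are thus bounded. They generate a tracial von Neumann algebra and solve the system, so $L$ is the prescribed law. ∎

### 2.2. Towers and clocks

A *tower* in a corner $pMp$ is a family of unital systems of matrix units $(e_{\alpha,\beta})_{\alpha,\beta\in\{0,1\}^k}$, $k\ge0$, such that
$$e_{\alpha,\beta}=e_{\alpha0,\beta0}+e_{\alpha1,\beta1}.$$
Write $\mathcal U_k\cong M_2(\mathbb C)^{\otimes k}$ for their span and $\mathcal U=\bigcup_k\mathcal U_k$. The $k$th tensor factor is generated by the anticommuting symmetries
$$s_k=\sum_{|\alpha|=k-1}(e_{\alpha0,\alpha1}+e_{\alpha1,\alpha0}),\qquad
t_k=\sum_{|\alpha|=k-1}(e_{\alpha0,\alpha0}-e_{\alpha1,\alpha1}).$$
Interchanging $s_k$ and $t_k$ gives a second tower $(E_{\alpha,\beta})$ spanning the same algebras. Its diagonal consists of joint spectral projections of the $s_k$. Either tower determines the other.

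**Definition 2.3.** A *clock* is a tuple $\mathbf c=(p,v_0,v_1,D,T)$ satisfying
$$p=p^*=p^2,\qquad D=D^*,\qquad Dp=p,\qquad Dv_i=2v_iD,$$
$$v_i^*v_j=\delta_{ij}(1-p),\qquad \Psi(1)=1,\qquad 3T=v_0v_1^*+v_1v_0^*+\Psi(T),$$
where $\Psi(y)=v_0yv_0^*+v_1yv_1^*$.

For $\alpha\in\{0,1\}^k$ put $v_\alpha=v_{\alpha_1}\cdots v_{\alpha_k}$. Also put $w_k=pv_0^k$ and $h=pT$.

**Lemma 2.4.** *A clock in a tracial von Neumann algebra has the following properties.*

(i) *There are orthogonal projections $p_k$, $k\ge0$, with sum $1$ and*
$$p_0=p,\quad D=\sum_k2^{-k}p_k,\quad p_kv_i=v_ip_{k+1},\quad w_k^*w_k=p_k,\quad\tau(p_k)=2^{-k-1}.$$

(ii) *The elements $e_{\alpha,\beta}=pv_\alpha v_\beta^*$ form a tower, and $h=\sum_{k\ge1}3^{-k}s_k$. If $g$ is a word of length $k$ in $p,v_i,v_i^*$, then $pgp\in\mathcal U_k$.*

(iii) *All clocks have the same law. The algebra $C=W^*(\mathbf c)$ is a factor generated by $p,v_0,v_1$, and $R=pCp$ is the weak closure of $\mathcal U$.*

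*Conversely, if $p$ has trace $1/2$ in a II₁ factor $M$, every tower in $pMp$ comes from a clock in $M$.*

*Proof.* Let $p_k$ be the spectral projection of $D$ at $2^{-k}$. Then $p\le p_0$ and $p_kv_i=v_ip_{k+1}$. Consequently $p_k=\Psi(p_{k+1})$ and $\tau(p_k)=2\tau(p_{k+1})$. The relation $\Psi(1)=1$ gives $\tau(p)=1/2$. Since $\sum_k\tau(p_k)=2\tau(p_0)\le1$, assertion (i) follows.

The partial isometries $v_\alpha p_k$, $|\alpha|\le k$, have initial projection $p_k$. Their ranges are orthogonal and sum to $p_0+\dots+p_k$. They generate increasing full matrix algebras $F_k$, with $pF_kp=\mathcal U_k$. Each $v_i$ or $v_i^*$ changes the level by one, which proves the assertion about words. Since $\Psi$ is contractive, the last clock equation has the unique solution
$$T=\sum_{k\ge1}3^{-k}\Psi^{k-1}(v_0v_1^*+v_1v_0^*).$$
Multiplying by $p$ gives the formula for $h$.

The trace on each $F_k$ is fixed by (i), and the clock variables are strong limits of fixed combinations of its matrix units. The union of the $F_k$ has only one trace up to scaling. This proves (iii).

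For the converse, divide $1-p$ into projections $p_k$ of trace $2^{-k-1}$, $k\ge1$. Choose partial isometries $w_k$ from $p_k$ onto $e_{0^k,0^k}$, with $w_0=p$. Set
$$v_i=\sum_{k\ge0}w_k^*e_{0^ki,0^{k+1}}w_{k+1},$$
and define $D,T$ by the series above. Multiplication verifies the clock relations and, by induction, $pv_\alpha=e_{\alpha,0^k}w_k$ for $|\alpha|=k$. ∎

Expansions $\sum\pm3^{-k}$ are unique. Hence $h$ generates the same von Neumann subalgebra of the corner as all the $s_k$. Note also that $pMp$ and the clock generate $M$, since $\sum_kw_k^*w_k=1$.

Call a $*$-polynomial *dyadic* if its coefficients lie in $\mathbb Z[i,1/2]$. All of $e_{\alpha,\beta}$, $E_{\alpha,\beta}$, $s_k$ and $t_k$ are dyadic polynomials in $p,v_0,v_1$.

### 2.3. Tame operators

The projections
$$q_m=E_{1^{m-1}0,\,1^{m-1}0},\qquad m\ge1,$$
are orthogonal and sum to $p$.

**Definition 2.5.** An element $y\in pMp$ is *$d$-tame* if it commutes with $s_k$ for every $k>d$. It is *tame* if it is $d$-tame for some $d$. It is *locally tame* if it commutes with every $q_m$ and each $yq_m$ is tame.

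**Lemma 2.6 (Sampling).** *If $r$ is $0$-tame, then for every $k$,*
$$\frac{\|rw_k\|_2}{\|p_k\|_2}=\frac{\|r\|_2}{\|p\|_2}.$$

*Proof.* Products of $s_1,\dots,s_k$ commute with $r$ and permute the $2^k$ projections $e_{\alpha,\alpha}$ transitively. Thus $\|rw_k\|_2^2=\tau(r^*re_{0^k,0^k})=2^{-k}\|r\|_2^2$. ∎

**Lemma 2.7 (Packing).** *Given tame elements $y_1,y_2,\dots$, there is a locally tame contraction $y\in W^*(\mathcal U,y_1,y_2,\dots)$ such that every $y_m$ is a dyadic polynomial in $\mathbf c$ and $y$.*

*Proof.* Suppose $y_m$ is $d$-tame, and consider words $\alpha,\beta$ of length $d+2m$. The block $E_{\alpha,\alpha}y_mE_{\beta,\beta}$ vanishes unless $\alpha$ and $\beta$ agree after position $d$. There are $(2^{d+m})^2$ pairs that agree in this way.

At this depth, $q_m$ contains $2^{d+m}$ diagonal matrix units. We can therefore assign distinct positions $(\alpha',\beta')$ inside $q_m$ to these pairs. Put
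$$\tilde y_m=\delta_m\sum_{(\alpha,\beta)}E_{\alpha',\alpha}y_mE_{\beta,\beta'},$$
where $\delta_m$ is a power of two making $\|\tilde y_m\|\le1$. This element is $(d+2m)$-tame. For $y=\sum_m\tilde y_m$ we have
$$y_m=\delta_m^{-1}\sum_{(\alpha,\beta)}E_{\alpha,\alpha'}\,y\,E_{\beta',\beta}.\qquad∎$$

## 3. Imposing infinitely many moments

The following theorem is the main tool. Once a system guarantees that certain operators are tame, finitely many further conditions prescribe all their joint moments.

**Theorem 3.1.** *Let $\Sigma$ be a bounded system containing the clock conditions, and let $x$ be a solution. Let $a_1,a_2,\dots$ be dyadic polynomials, and let $\mathcal A$ be the unital $*$-algebra of polynomials generated by these and $p,v_0,v_1$. Assume that*

- *for each $j$ there is $d_j$ such that $a_j(x')$ is $d_j$-tame in every solution $x'$ of $\Sigma$;*
- *$N=W^*(\mathcal A(x))$ is a factor.*

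*Then $\Sigma$ extends to a bounded system with a solution $(x,y)$, where $y$ is a tuple in $W^*(x)$, such that every solution $(x',y')$ satisfies:*

(i) *$\tau(a(x'))=\tau(a(x))$ for all $a\in\mathcal A$;*

(ii) *if $x'$ has the law of $x$, then $(x',y')$ has the law of $(x,y)$.*

*The size of the extended system is bounded in terms of the size of $\Sigma$.*

We need two lemmas, both in the setting of the theorem.

### 3.1. Evaluating a sequence of polynomials

**Lemma 3.2.** *Let $\rho_1,\rho_2,\dots$ be dyadic polynomials. There are integers $\nu\ge1$ and $k_1<k_2<\cdots$, and a bounded extension of $\Sigma$, with the following properties. Every solution $x'$ of $\Sigma$ extends uniquely. The new variables are strongly convergent series of polynomials in $x'$, with the polynomials independent of $x'$. A fixed polynomial in the new variables takes the value*
$$Z(x')=\sum_{j\ge1}2^{-\nu k_j}\rho_j(x')w_{k_j}.\tag{1}$$
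*The number $\nu$, the degree of this polynomial and the size of the extension are bounded in terms of the size of $\Sigma$.*

*Proof.* A *letter* is a variable of $\Sigma$, its adjoint, or one of the scalars $i$ and $1/2$. Consider two polynomial-valued registers $(y,z)$, initially $(1,0)$, with the instructions
$$\ell:(y,z)\mapsto(\ell y,z),\qquad
\mathrm{add}:(y,z)\mapsto(1,z+y),\qquad
\mathrm{test}:(y,z)\mapsto(1,0),$$
where $\ell$ is any letter. Every dyadic polynomial is a sum of products of letters. Hence there is a program $\iota_0,\iota_1,\dots$ whose $j$th test, at a time $k_j$, finds $z=\rho_j$. Write $(y_k,z_k)$ for the registers just before instruction $\iota_k$.

Number the instructions by the even integers $0,2,\dots,\mu-2$, and put
$$\theta_k=\sum_{l\ge0}\iota_{k+l}\mu^{-l-1}\in[0,1).$$
Introduce self-adjoint variables $\Theta,\Xi$ commuting with $D$, subject to
$$\prod_\iota(\Xi-\iota)=0,\quad \Theta p=\theta_0p,\quad 0\preceq\mu\Theta-\Xi\preceq1,\quad
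\Theta(1-p)=v_0^*(\mu\Theta-\Xi)v_0.$$
Suppose $\Theta p_k=\theta_kp_k$. The spectrum of $\Xi$ on $p_k$ then consists of even integers in $[\mu\theta_k-1,\mu\theta_k]$. Since $\mu\theta_k=\iota_k+\theta_{k+1}$, the only possibility is $\iota_k$. The last equation gives $\Theta p_{k+1}=\theta_{k+1}p_{k+1}$. By induction, the unique solution is
$$\Theta=\sum_k\theta_kp_k,\qquad\Xi=\sum_k\iota_kp_k.$$

The spectral projections $\pi_\iota$ of $\Xi$ are polynomials in $\Xi$. Let $B\ge1$ bound the letters, and choose the least $\nu$ with $\lambda=2^{-\nu}\le1/(2B)$. Introduce $W,Y,S$ subject to
$$\begin{aligned}
W&=p+\lambda Wv_0,\\
Y&=p+\lambda\Big(\sum_\ell\ell Y\pi_\ell+W(\pi_{\rm add}+\pi_{\rm test})\Big)v_0,\\
S&=\lambda\big(S(1-\pi_{\rm test})+Y\pi_{\rm add}\big)v_0.
\end{aligned}$$
Using $v_0p=0$ and $v_0p_{k+1}=p_kv_0$, induction gives
$$Wp_k=\lambda^kw_k,\qquad Yp_k=\lambda^ky_k(x')w_k,\qquad Sp_k=\lambda^kz_k(x')w_k.$$
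This proves uniqueness. Since $\|y_k(x')\|\le B^k$ and $\|z_k(x')\|\le kB^k$, the corresponding series converge to a solution with norms at most $2$. Take $Z=S\pi_{\rm test}$. ∎

### 3.2. Polynomials that detect a wrong moment

Choose self-adjoint dyadic generators $b_1,b_2,\dots$ of $\mathcal A$, scaled so that $\|b_i(x')\|\le2^{-i-1}$ in every solution. For a solution $x'$, let $N'=W^*(\mathcal A(x'))$, and let $\operatorname{ctr}$ be its center-valued trace. Define
$$\zeta_a=\operatorname{ctr}(a(x'))-\tau(a(x))1,\qquad a\in\mathcal A.$$
For $x'=x$ all $\zeta_a$ vanish, because $N$ is a factor.

**Lemma 3.3.** *For every word $a$ in the $b_i$, there are dyadic polynomials $r_{a,m}\in\mathcal A$ such that, in every solution of $\Sigma$, the operators $r_{a,m}(x')$ are $0$-tame and*
$$\|r_{a,m}(x')-\zeta_ap\|_2\longrightarrow0\qquad(m\to\infty).$$

*Proof.* Put $\Delta_mf=\sum_{i\le m}[b_i,[b_i,f]]$. On $L^2(N')$, these maps converge in norm to a positive contraction $\Delta$, and $\|\Delta-\Delta_m\|\le4^{-m}$. The kernel of $\Delta$ is the $L^2$-space of the center. Thus $(1-\Delta)^m$ converges strongly to $\operatorname{ctr}$. So does $(1-\Delta_m)^m$, since the difference has norm at most $m4^{-m}$.

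Choose dyadic scalars $c_m\to\tau(a(x))$. The polynomials
$$p\big((1-\Delta_m)^ma-c_m\big)p$$
then converge to $\zeta_ap$ in every solution.

The operators $a_j(x')$ lie in the corner of $p$. By Lemma 2.4(ii), each displayed polynomial therefore evaluates to a polynomial in some $\mathcal U_k$ and finitely many $a_j(x')$. It is $d$-tame for a $d$ independent of $x'$. Average it under conjugation by the $2^d$ products of $s_1,\dots,s_d$. The result is dyadic and $0$-tame. This averaging fixes $\zeta_ap$ and contracts the $2$-norm. ∎

### 3.3. Proof of Theorem 3.1

Choose $r_j=r_{a(j),m_j}$ so that every word occurs infinitely often as $a(j)$, the integers $m_j$ tend to infinity, and
$$\|r_j(x)\|_2\le16^{-j}\|p\|_2.\tag{2}$$
Apply Lemma 3.2 to $\rho_j=2^jr_j$. Introduce one more variable $K$, with the conditions
$$0\preceq K\preceq1,\qquad KD=DK,\qquad K\preceq\Psi(K),\qquad
(ZK)^*(ZK)\preceq D^{2\nu}.\tag{3}$$
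Compressing the last inequality by $p_{k_j}$ gives
$$\|\rho_jw_{k_j}K\|\le1\quad\text{for every }j.\tag{4}$$
Conversely, suppose $K$ commutes with $D$ and $\sum_j\|\rho_jw_{k_j}K\|\le1$. Then $ZK$ is a contraction times $D^\nu$, so the last inequality in (3) holds.

The set of $K$ satisfying (3) is convex, bounded and closed in the $2$-norm. By (1), $Z(x')\in N'$. The trace-preserving conditional expectation onto $N'$ therefore preserves (3); for the last condition this uses the Kadison–Schwarz inequality.

*Step 1: the given solution admits $K\in N$ with $pK\ne0$.* Let $f_j\le p_{k_j}$ be the spectral projection of $|\rho_j(x)w_{k_j}|$ for $(2^{-j},\infty)$. Lemma 2.6 and (2) give
$$\frac{\tau(f_j)}{\tau(p_{k_j})}\le4^j\cdot4^j\cdot256^{-j}=16^{-j}.$$
On the commutant of $D$, the map $\Psi$ is a normal unital $*$-homomorphism. It annihilates the block of $p$. It sends the block of $p_{k+1}$ into that of $p_k$, preserving normalized traces. Set
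$$f=\sum_jf_j,\qquad K=1-\bigvee_{n\ge0}\Psi^n(f).$$
Then $K$ commutes with $D$, we have $K\le\Psi(K)$, and $\|\rho_j(x)w_{k_j}K\|\le2^{-j}$. Thus (3) holds. Moreover,
$$\tau(p(1-K))\le\sum_j\tau(\Psi^{k_j}(f_j))\le\tau(p)/15.$$

Let $\kappa>0$ be the maximum of $\tau(pK)$ over all $K\in N$ satisfying (3). It is attained by weak compactness in $L^2(N)$. Let $K_*$ be the unique maximizer of least $2$-norm. We complete the system with
$$\tau(pK)=\kappa,\qquad\tau(K^2)=\tau(K_*^2).\tag{5}$$

*Step 2: $pK$ vanishes wherever a moment is wrong.* Take any solution of the completed system, and let $K'$ be the conditional expectation of $K$ onto $N'$. It satisfies (3) and $\tau(pK')=\kappa$.

Fix a word $a$, write $\zeta=\zeta_a$, and put
$$\eta_k=\frac{\tau(|\zeta|p_kK')}{\tau(p_k)}.$$
Since $\zeta$ is central and $K'\le\Psi(K')$, we have $\eta_k\le\eta_{k+1}$. If $a(j)=a$ and $k=k_j$, Cauchy–Schwarz gives
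$$\begin{aligned}
\eta_0\le\eta_k
&\le\frac{\|\zeta w_kK'\|_2}{\|p_k\|_2}\\
&\le\frac{\|r_j(x')w_kK'\|_2+\|(r_j(x')-\zeta p)w_k\|_2}{\|p_k\|_2}\\
&\le2^{-j}+\frac{\|r_j(x')-\zeta p\|_2}{\|p\|_2}.
\end{aligned}$$
The last line uses (4), and Lemma 2.6 for the $0$-tame operator $r_j(x')-\zeta p$. It tends to zero by Lemma 3.3. Therefore $\zeta_apK'=0$ for every word $a$.

*Step 3: all moments are correct.* Let $z$ be the infimum of the kernel projections of the $\zeta_a$. It is central in $N'$, and $pK'=zpK'$, so $z\neq0$. For all $a\in\mathcal A$,
$$\tau(za(x'))=\tau(z)\tau(a(x)).$$
Thus $a(x)\mapsto za(x')$ extends to a trace-preserving isomorphism from $N$ onto $zN'$ with its normalized trace. Under this isomorphism, $zK'$ corresponds to a solution of (3). By the definition of $\kappa$,
$$\kappa=\tau(zpK')\le\kappa\,\tau(z).$$
Hence $z=1$, proving (i).

Now $K'$ corresponds to a maximizer, so (5) gives
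$$\|K'\|_2\ge\|K_*\|_2=\|K\|_2.$$
Conditional expectation is an orthogonal projection. It follows that $K=K'$ and that this element corresponds to $K_*$. The remaining new variables are determined by Lemma 3.2. This proves (ii). ∎

### 3.4. Locally tame tuples

**Proposition 3.4.** *Let $\mathbf c$ be a clock and $y$ a finite tuple of locally tame contractions. If $W^*(\mathbf c,y)$ is a factor, then $(\mathbf c,y)$ extends to a forced tuple in that factor. The size of the forcing system is bounded in terms of the length of $y$.*

*Proof.* Choose $d_m$ so that every $y_iq_m$ is $d_m$-tame. Put
$$\omega=\sum_{m\ge1}4^{-m}q_m\Big(2+\sum_{k>d_m}3^{-k}s_k\Big).$$
The summands have disjoint spectra in their respective corners. Therefore $W^*(\omega)$ contains $q_m$, and it contains $q_ms_k$ for $k>d_m$. Also, $\omega$ commutes with $h$ and with every $y_i$.

Start with the clock conditions and a self-adjoint contraction $\Omega=p\Omega p$ commuting with $h$. In every solution $\Omega$ is $0$-tame. Since $W^*(\mathbf c,\omega)=C$ is a factor, Theorem 3.1 extends $(\mathbf c,\omega)$ to a forced tuple in $C$.

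Next add contractions $Y_i=pY_ip$ commuting with $\Omega$. The law of $(\mathbf c,\Omega)$ is now fixed. Hence, in every solution, $Y_i$ commutes with $q_m$ and $Y_iq_m$ is $d_m$-tame. Apply Theorem 3.1 to the polynomials $Y_iq_m$. Since $Y_i=\sum_mY_iq_m$, part (i) fixes the law of $(\mathbf c,Y)$. All earlier auxiliary variables are prescribed elements of $C$, so part (ii) finishes the proof. ∎

## 4. Proof of the main theorem

By Lemma 2.2, it suffices to find a forced generating tuple. In cases (a) and (b), we also need an absolute bound on the size of its system.

### 4.1. Property Γ

We use two standard facts. Property Γ passes to nonzero corners. In a factor with Γ, the almost central unitaries can be chosen to be symmetries of trace zero [Dix69].

Choose $p\in M$ of trace $1/2$, and let $(a_i)$ be $2$-norm dense in the unit ball of $P=pMp$. We construct a tower such that
$$\|[a_i,s_k]\|_2\le2^{-k}\qquad(i\le k).\tag{6}$$
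Given $\mathcal U_{k-1}$, write $P=\mathcal U_{k-1}\otimes P_{k-1}$. The factor $P_{k-1}$ has Γ. Choose in it a trace-zero symmetry $s_k$ that commutes closely enough with the matrix entries of $a_1,\dots,a_k$ to give (6). Then choose a symmetry $t_k\in P_{k-1}$ anticommuting with $s_k$.

Let $a_{i,d}$ be the conditional expectation of $a_i$ onto the $d$-tame elements. The maps $a\mapsto(a+s_kas_k)/2$ are commuting orthogonal projections. Thus, for $d\ge i$,
$$\|a_i-a_{i,d}\|_2\le\sum_{k>d}2^{-k-1}.$$
So the tame elements $a_{i,d}$ generate $P$.

Choose a clock for this tower, and use Lemma 2.7 to pack the $a_{i,d}$ into one locally tame contraction $y$. Then $W^*(\mathbf c,y)=M$, and Proposition 3.4 proves case (b).

### 4.2. Regular abelian subalgebras

In this case the generators need not be tame. We will prescribe the action of infinitely many normalizers by finitely many matrix equations. Their moments then reduce to moments of tame operators.

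**Choice of the tower.** Let $A_0\subseteq M$ be regular, diffuse and abelian. Put $Q=A_0'\cap M$, and let $A$ be the center of $Q$. Every normalizer of $A_0$ normalizes $A$. Hence $A$ is regular and diffuse, with
$$A'\cap M=Q,\qquad Q'\cap M=A.$$

Since $M$ is a factor, the normalizer acts ergodically on $A$. The usual exhaustion argument gives the following comparison property:

> If projections $e,f\in A$ have equal trace, there is a partial isometry $v$ with $v^*v=e$, $vv^*=f$ and $vAv^*=Af$.

In particular, $Ae$ is regular in $eMe$: compress a normalizer and use comparison to complete it to a unitary. Fix $p\in A$ of trace $1/2$. From now on put $P=pMp$, and write $A,Q$ for $Ap,Qp$.

There is a tower in $P$ with
$$A=W^*(s_1,s_2,\dots).\tag{7}$$
To construct it, suppose the $E_{\alpha,\beta}$ at depth $k$ have diagonal in $A$ and normalize $A$ in the sense above. Given a projection $f\in A$, transport its $2^k$ pieces to $E_{0^k,0^k}$. Partition that projection into a sufficiently large dyadic number of equal-trace projections in $A$, so that their span approximates all the transported pieces. Comparison supplies matrix units for this partition. Transporting them back refines the tower and approximates $f$. Repeating this for a dense sequence of projections, with errors tending to zero, gives (7).

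Choose a clock for the tower. Then $A$ is also regular in the factor $R$. At each depth,
$$P=\mathcal U_k\otimes P_k,\qquad
A=\bigoplus_{|\gamma|=k}E_{\gamma,\gamma}\otimes A_k,\qquad A_k=W^*(s_j:j>k).$$

Choose normalizers $u_1,u_2,\dots$ of $A$ that generate $P$, including a generating sequence of unitaries of $Q$. By comparison in $R$, we may multiply $u_l$ on the left by a normalizer from $R$ so that it commutes with $s_1,\dots,s_{3l}$. Those in $Q$ need no change. The modified unitaries still generate $P$ together with $R$.

Put $I_l=\{0,1\}^l$. We can now write
$$u_l=\sum_{a,b,c\in I_l}E_{abc,abc}\otimes u_{abc},$$
where the unitaries $u_{abc}\in P_{3l}$ normalize $A_{3l}$. Define
$$h_l=\sum_{k>3l}3^{-k}s_k,\qquad g_{abc}=u_{abc}h_lu_{abc}^*\in A_{3l}.$$

**The matrix equations.** At depth $3l$, the projection $q_l$ contains $4^l$ diagonal matrix units. Index them by $I_l^2$, so that $q_lPq_l=M_{I_l^2}(P_{3l})$. Choose distinct numbers $\lambda_a\in(2^{-l},2^{-l+1})$ for $a\in I_l$. Define matrices in this corner by the following table, with all other entries zero.

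| Matrix | Row | Column | Entry |
|---|---|---|---|
| $U_l$ | $(c,b)$ | $(a,c)$ | $\delta_lu_{abc}$ |
| $G_l$ | $(a,b)$ | $(c,b)$ | $4^{-l}g_{abc}$ |
| $J_l$ | $(a,b)$ | $(c,b)$ | $4^{-l}$ |
| $H_l$ | $(a,b)$ | $(a,b)$ | $h_l$ |
| $L_l$ | $(a,b)$ | $(a,b)$ | $\lambda_a$ |
| $\tilde L_l$ | $(a,b)$ | $(a,b)$ | $\lambda_b$ |

Here $\delta_l$ is a power of two, chosen below. Let $U,G,J,H,L,\tilde L$ be the direct sums over $l$.

The entry of $GU-JUH$ in row $(a,b)$ and column $(a',c)$ of the $l$th corner is
$$4^{-l}\delta_l\,(g_{abc}u_{a'bc}-u_{a'bc}h_l).\tag{8}$$
It vanishes when $a=a'$. Define $V$ by dividing (8) by $\lambda_a-\lambda_{a'}$ when $a\neq a'$, with all other entries zero. Choose the $\delta_l$ small enough that $U$ and $V$ are contractions. Then
$$U=pUp,\qquad V=pVp,\qquad LU=U\tilde L,\qquad GU-JUH=LV-VL.\tag{9}$$

For a word $w$ in the $u_l,u_l^*,t_k$, let $\vartheta_w$ be the automorphism of $A$ that it implements. Realize $A$ as functions on a standard probability space. Let $f_w\in A$ be the indicator of the fixed-point set of the corresponding transformation. Pack the countably many $f_w$ into a locally tame contraction $F\in R$.

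The elements $G,J,H,L,\tilde L,F$ are locally tame contractions in $R$. Proposition 3.4 gives a forced tuple $x_0$ in $C$ containing these elements and the clock. Let $\Sigma$ consist of its forcing system, two further contractions satisfying (9), and the condition that $\tau(V^*V)$ has the value just constructed.

**Every solution implements the correct automorphisms.** Let $(x_0',U',V')$ solve $\Sigma$. Identify $W^*(x_0')$ with $C$.

All the $\lambda_a$ are distinct, also for different $l$. Therefore $LU'=U'\tilde L$ forces $U'$ to have entries only in the positions specified for $U$. Write these entries as $\delta_lu'_{abc}$, and put
$$u_l'=\sum_{a,b,c}E_{abc,abc}\otimes u'_{abc}.$$
This is a fixed dyadic polynomial in the clock and $U'$.

The computation (8) applies to $U'$. The entries of $LV'-V'L$ with $a=a'$ vanish. Hence
$$u'_{abc}h_l=g_{abc}u'_{abc}.$$
The same intertwining relation holds for bounded Borel functions of $h_l$ and $g_{abc}$. Since $h_l$ generates $A_{3l}$, we obtain $u_l'\xi=\vartheta_{u_l}(\xi)u_l'$ for every $\xi\in A$. Taking adjoints and products gives
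$$w'\xi=\vartheta_w(\xi)w',\qquad \xi\in A,\tag{10}$$
where $w'$ is the word $w$ evaluated at the $u_l'$ and $t_k$. This does not require the $u_l'$ to be unitary.

**The moments.** By (10), $w'f_w$ commutes with $A$, so it is $0$-tame. It is also a fixed dyadic polynomial in the variables of $\Sigma$.

In our given solution, the elements $wf_w$ and the clock generate a factor $N$. Indeed, $pNp$ contains $Q$ and $R$. Its center therefore lies in $A\cap R'=\mathbb Cp$, and $p$ has central support $1$. Apply Theorem 3.1 to these polynomials. By (7) and part (i), every solution of the resulting system satisfies
$$\tau(\xi w'f_w)=\tau(\xi wf_w),\qquad \xi\in A.$$

The projection $p-f_w$ is a countable sum of projections $e\in A$ with $e\vartheta_w(e)=0$. For each of them,
$$\tau(\xi w'e)=\tau(e\xi w'e)=\tau(\xi e\vartheta_w(e)w')=0.$$
The same holds for $w$. Thus $\tau(\xi w')=\tau(\xi w)$ for all $\xi$ and $w$.

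By (10), every word in $\mathcal U$ and the $u_l',u_l'^*$ reduces to a combination of elements $\xi w'$, by rules independent of the solution. Their joint law is therefore fixed. Lemma 2.4(ii) and the identity
$$\tau(y)=\sum_k\tau(w_kyw_k^*)$$
then fix the joint law of the clock and all the $u_l'$. Reassembling the blocks shows that $(x_0',U')$ has the law of $(x_0,U)$.

Identify these two tuples. Equation (9) says that $V'-V$ commutes with $L$. By construction, $V$ is orthogonal to every operator commuting with $L$. Since $\|V'\|_2=\|V\|_2$, we get $V'=V$.

Part (ii) of Theorem 3.1 now gives a forced tuple generating $M$. Every system used has absolutely bounded size. This proves case (a).

### 4.3. Tensor products

Choose finite generating tuples $x^{(1)}$ of $M_1$ and $x^{(2)}$ of $M_2$, each including a clock. Let $\Sigma$ impose both sets of clock conditions, norm bounds, and commutation between the two tuples and their adjoints.

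Use the second clock, with projection $p^{(2)}$ and algebra $C^{(2)}$. The elements $p^{(2)}x_i^{(1)}$ are $0$-tame in every solution. In the given solution they generate, together with that clock, the factor $M_1\bar\otimes C^{(2)}$. Theorem 3.1 therefore fixes all numbers
$$\tau\big(p^{(2)}w(x^{(1)})\big)=\tfrac12\tau\big(w(x^{(1)})\big).$$
The equality holds in every solution, because $w(x^{(1)})$ commutes with the factor $C^{(2)}$. This fixes the law of $x^{(1)}$.

A second application, with the roles reversed, fixes the law of $x^{(2)}$. A trace on two commuting factors is the product of their traces, so the joint law is fixed. Part (ii), applied twice, gives a forced generating tuple. This proves case (c) and completes the proof of Theorem 1.3. ∎

## 5. Consequences for the truncated moment problem

### 5.1. The block decomposition

A flat sequence produces finitely many matrix blocks. Among algebras with a Cartan subalgebra, finiteness of the number of blocks is the only restriction that determinacy imposes.

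**Corollary 5.1.** *A separable tracial von Neumann algebra with a Cartan subalgebra is finitely determined if and only if its center is finite-dimensional. In that case degree four suffices.*

*Proof.* Suppose the center is infinite-dimensional, and fix a finite generating tuple and a degree $d$. There is a nonzero self-adjoint central $z$, with $\|z\|<1$, orthogonal to all words of length at most $d$. The trace $a\mapsto\tau((1+z)a)$ gives a different law with the same truncated moments.

Conversely, a finite-dimensional center splits the algebra into finitely many factors. Each is a matrix algebra or satisfies Theorem 1.3(a). Each therefore has a forced generating tuple; for a matrix algebra, use matrix units. Add central projections $z_i$ with sum $1$ and prescribed traces. Impose the $i$th system on variables supported on $z_i$, replacing $1$ by $z_i$ and multiplying its trace values by $\tau(z_i)$. This forces the direct sum, and Lemma 2.2 applies. ∎

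### 5.2. Two variables

**Corollary 5.2.** *There is an absolute constant $d_0$ such that every separable II₁ factor satisfying* (a) *or* (b) *is generated by two self-adjoint elements determined in degree $d_0$.*

*Proof.* Let $m$ be the bound in Theorem 1.3, and write $M=M_m(P)$. The corner $P$ also satisfies (a) or (b). Choose generators $x_1,\dots,x_m$ of $P$ determined in degree four. Let $\tilde x$ consist of the $1\otimes x_j$ and the real and imaginary parts of the matrix units $e_{ij}$. This tuple is determined in degree four, since the matrix-unit and commutation relations are quadratic.

Put
$$y_1=\sum_jj\,e_{jj},\qquad
y_2=\sum_je_{jj}\otimes x_j+\sum_{j<m}(e_{j,j+1}+e_{j+1,j}).$$
Interpolation in $y_1$ recovers the $e_{jj}$. Compressions of $y_2$ then recover the other matrix units and the $x_j$. Thus $\tilde x=\phi(y)$ and $y=\psi(\tilde x)$ for polynomial maps of degree at most some $e$ depending only on $m$.

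The moments of $y$ up to degree $4e$ fix the law of $\phi(Y)$. Those up to degree $2e^2$ put the entries of $Y-\psi(\phi(Y))$ in the null ideal. Together they determine the law of $y$. ∎

### 5.3. Optimizers and matrix approximation

Recall that a finitely generated II₁ factor is *Connes embeddable* if the law of a generating tuple is a pointwise limit of laws of uniformly bounded matrix tuples.

**Corollary 5.3.** *Let $M$ be as in Theorem 1.3. Its generating tuple $x$ can be chosen with the following further properties.*

(i) *There is a quartic sum of hermitian squares $f$ whose trace has the law of $x$ as its unique minimizer, among tracial functionals with $L(X_i)=\tau(x_i)$ for all $i$.*

(ii) *The moments of $x$ up to degree four are limits of normalized trace moments of Hermitian matrices if and only if $M$ is Connes embeddable. Every uniformly bounded approximating sequence converges to $x$ in all moments.*

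*Proof.* Take $x$ from Lemma 2.2, and let $f=\sum r^*r$, summed over its quadratic equations. The proof of that lemma gives (i).

For a uniformly bounded approximating sequence, every cluster point of the laws is a tracial functional with the prescribed truncation. It therefore equals the law of $x$.

For an arbitrary approximating sequence $y^{(n)}$, put $E_n=\sum_i(y_i^{(n)})^2-\Lambda$. Then $\|E_n\|_2\to0$ and $(y_i^{(n)})^2\le\Lambda+E_n$. Monotonicity of eigenvalues gives
$$\big\|\big(|y_i^{(n)}|-\sqrt\Lambda\big)_+\big\|_4^2\le\|E_n\|_2.$$
By Hölder's inequality, clipping the eigenvalues to $[-\sqrt\Lambda,\sqrt\Lambda]$ preserves the limiting moments up to degree four. Hence $M$ is Connes embeddable. The converse is immediate. ∎

The prescribed means in (i) carry the extremal conditions (5). We do not claim that they can be dropped.

**Example 5.4.** Let a countably infinite group $G$ act freely and ergodically on a standard probability space $X$, preserving the measure. Then $L^\infty(X)$ is a Cartan subalgebra of $L^\infty(X)\rtimes G$. This factor is therefore determined by the moments up to degree $d_0$ of two self-adjoint generators, with $d_0$ independent of the group and the action. The group need not be finitely generated or recursively presented. For Bernoulli actions of nonamenable groups, the factor is prime and does not have property Γ [Pop08], so case (a) is not contained in the other two.
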